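# The worst variance profile in Bennett's inequality

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $S$ be a sum of $n$ independent centered random variables with a common upper bound. We ask which such sum is the worst when the mean, the variance and an upper bound of the $n$ individual variances are specified. One explicit sum of two-point variables, with at most three distinct variances, maximizes $\mathrm E e^{\lambda S}$ for every $\lambda>0$ and $\mathrm E(S-u)_+^4$ for every real $u$. The corresponding statement for third powers is false. The resulting tail bound is at most $5.12$ times any log-concave bound based on the same data. When $m$ power sums of the variances are specified, a single worst sum again exists for truncated moments of order $2m$, and this order cannot be reduced below $(4/3-o(1))m$.

**KEYWORDS** Bennett's inequality; Bentkus' inequality; divided differences; tail probability; unequal variances.

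**MATHEMATICS SUBJECT CLASSIFICATION** 60E15; 26D15

## 1. Introduction

Bennett's inequality (Bennett 1962) controls the upper tail of a sum through the average variance of its terms. We begin with the sharper comparison that lies behind it. Throughout, $X_1,\dots,X_n$ are independent and, after scaling,

$$\mathrm E X_i=0,\qquad X_i\le 1,\qquad \mathrm E X_i^2=s_i<\infty. \tag{1}$$

We write $S=\sum X_i$, call $\mathbf s=(s_1,\dots,s_n)$ the *variance profile*, and put

$$\sigma^2=\frac1n\sum_{i=1}^n s_i,\qquad V=\frac1n\sum_{i=1}^n(s_i-\sigma^2)^2 .$$

Let $\xi_s$ equal $1$ with probability $s/(1+s)$ and $-s$ otherwise, and let $T(\mathbf s)=\xi_{s_1}+\dots+\xi_{s_n}$, with independent terms. For $\alpha>0$, let $\mathcal H^\alpha$ consist of the finite functions $f(x)=\int(x-u)_+^\alpha\,\nu(du)$ with $\nu\ge0$. These classes shrink as $\alpha$ grows, and each contains $e^{\lambda x}$ for all $\lambda>0$.

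**Theorem 1 (Bentkus 2004).** *Under Equation (1), for every $f\in\mathcal H^2$,*

$$\mathrm E f(S)\le \mathrm E f(T(\mathbf s))\le \mathrm E f\big(T(\sigma^2,\dots,\sigma^2)\big). \tag{2}$$

*Sketch of proof.* If $f$ is smooth and $f'''\ge0$, the quadratic that matches $f,f'$ at $-s_i$ and $f$ at $1$ lies above $f$ on $(-\infty,1]$. Hence the $X_i$ can be replaced by the $\xi_{s_i}$ one at a time. The second inequality holds because $\mathrm E f(T(\mathbf s))$ is Schur concave in $\mathbf s$. See Lemmas 4.4 and 4.5 of (Bentkus 2004). □

For exponential $f$, Equation (2) goes back to (Bennett 1962) and (Hoeffding 1963). Comparisons of this kind give tail bounds as follows. If $\mathrm E f(S)\le \mathrm E f(T)$ on $\mathcal H^\alpha$, then

$$P(S\ge t)\le P_\alpha(T;t):=\inf_{u<t}\frac{\mathrm E(T-u)_+^\alpha}{(t-u)^\alpha}\le C_\alpha\,P^\circ(T\ge t). \tag{3}$$

Here $C_\alpha=\Gamma(\alpha+1)(e/\alpha)^\alpha$, and $P^\circ(T\ge\cdot)$ is the least log-concave majorant on $\mathbb R$ of the tail of $T$ (Pinelis 1998, Theorem 3.11 and Remark 3.13). Taking $u=t-\alpha/\lambda$ also shows that

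$$P_\alpha(T;t)\le\inf_{\lambda>0}e^{-\lambda t}\,\mathrm E e^{\lambda T}. \tag{4}$$

Several refinements of Bennett's inequality use higher moments of the summands (Pinelis 2014; Light 2023). Others take the entire profile as input (Bentkus 2004, Theorem 2.2; Jebara 2018; Kuchibhotla and Zheng 2021), although $T(\mathbf s)$ itself can have $2^n$ atoms. Zheng (2018) observed that the dispersion $V$, together with $\max s_i$, already improves Bennett's bound. He used the refined arithmetic-geometric mean inequality of Cartwright and Field (1978). His observation suggests a question: *if $V$ is specified along with $\sigma^2$, is there still a single worst sum, as in Theorem 1?*

Section 2 shows that there is one for the class $\mathcal H^4$, and gives it in closed form. Section 3 treats any number of power sums of the variances and shows that passing to a smaller class than $\mathcal H^2$ is unavoidable. Section 4 compares the new bound with the earlier ones.

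## 2. The worst profile for a given dispersion

We need two lemmas. They are stated for any number $m\ge1$ of power sums $p_j(\mathbf v)=\sum_i v_i^j$. Fix $b>0$ and $\mathbf s\in[0,b]^n$, and let

$$\mathcal V_m=\{\mathbf v\in[0,b]^n:\ p_j(\mathbf v)=p_j(\mathbf s),\ j=1,\dots,m\}.$$

Call $\mathbf v$ *movable* if it has $m+1$ entries $u_0\le\dots\le u_m$, in distinct positions, such that $u_j<u_{j+1}$ for every even $j\le m$. Here $u_{m+1}=b$ by convention.

The first lemma is a variant, with the cap $b$, of results of Brady (2011, Theorem 5.2 and Corollary 6.3); see also (Cîrtoaje 2007). Both devices in its proof, varying a constant term and counting sign changes, appear in Brady's paper.

**Lemma 2.** *Up to the order of its entries, $\mathcal V_m$ contains exactly one vector $\mathbf s^*$ that is not movable. It is the unique maximizer of $(-1)^mp_{m+1}$ on $\mathcal V_m$.*

*Suppose that $\Phi$ is a symmetric $C^1$ function on $[0,b]^n$ such that*

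$$\sum_{i\in J}\frac{\partial_i\Phi(\mathbf v)}{\prod_{j\in J,\,j\ne i}(v_j-v_i)}\ge0 \tag{5}$$

*whenever $|J|=m+1$ and the $v_i$, $i\in J$, are distinct. Then $\Phi(\mathbf v)\le\Phi(\mathbf s^*)$ for all $\mathbf v\in\mathcal V_m$.*

*Proof.* Write $\Psi=(-1)^mp_{m+1}$.

*Step 1: a movable vector can be changed within $\mathcal V_m$ so that $\Psi$ increases strictly and $\Phi$ does not decrease.* The polynomial $R(x)=\prod_{j=0}^m(u_j-x)$ is negative on $(u_j,u_{j+1})$ for even $j$. For small $\tau>0$, the polynomial $R+\tau$ is positive at $u_0,\dots,u_m$ and negative at the midpoints of these intervals. It therefore has two roots in $(u_j,u_{j+1})$ for each even $j<m$, and one in $(u_m,b)$ if $m$ is even. This gives $m+1$ simple roots $u_i(\tau)\in(0,b)$. They tend to the $u_i$ as $\tau\downarrow0$, and

$$u_i'(\tau)=\prod_{j\ne i}\big(u_j(\tau)-u_i(\tau)\big)^{-1}.$$

Replace the entries $u_i$ by $u_i(\tau)$. By Newton's identities, $p_1,\dots,p_m$ are unchanged and $\Psi$ increases by $(m+1)\tau$. By Equation (5), $\Phi$ is nondecreasing in $\tau$.

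*Step 2: if $\mathbf v\ne\mathbf w$ are increasingly ordered vectors in $\mathcal V_m$ and $\Psi(\mathbf w)\ge\Psi(\mathbf v)$, then $\mathbf v$ is movable.* The nonzero step function

$$F(x)=\sum_i\big(\mathbf 1\{v_i\le x\}-\mathbf 1\{w_i\le x\}\big)$$

satisfies $\int_0^b jx^{j-1}F(x)\,dx=p_j(\mathbf w)-p_j(\mathbf v)$. Let it change sign at $z_1<\dots<z_k$. The integral of $F(x)\prod_l(z_l-x)$ is nonzero and has the sign of the first nonzero value of $F$.

For $k<m$ this integral would vanish, so $k\ge m$. For $k=m$ it equals $(\Psi(\mathbf w)-\Psi(\mathbf v))/(m+1)$, so the first sign of $F$ is positive. Thus, whether $k=m$ or $k>m$, there are points $x_0<\dots<x_m$ with $(-1)^jF(x_j)>0$. Choose indices $i_j$ such that

$$v_{i_j}\le x_j<w_{i_j}\quad(j\text{ even}),\qquad w_{i_j}\le x_j<v_{i_j}\quad(j\text{ odd}).$$

For $j<m$ we obtain $v_{i_j}<v_{i_{j+1}}$ when $j$ is even, and $w_{i_j}<w_{i_{j+1}}$ when $j$ is odd. Hence $i_0<\dots<i_m$. If $m$ is even, we also have $v_{i_m}<w_{i_m}\le b$. So $\mathbf v$ is movable.

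*Step 3.* Let $\mathbf s^*$ maximize $\Psi$ on the compact set $\mathcal V_m$. By Step 1 it is not movable. By Step 2 every vector that is not a rearrangement of it is movable, and hence does not maximize $\Psi$. Finally, among the maximizers of $\Phi$, take one with the largest $\Psi$. By Step 1 it is not movable, so it is a rearrangement of $\mathbf s^*$. □

The main step is to verify Equation (5) for the moments of $T(\mathbf v)$. The case $m=1$ is the Schur concavity proved by Bentkus. We reprove it in a form that starts an induction.

**Lemma 3.** *Let $f$ be infinitely differentiable, with $f^{(k)}\ge0$ for $m+2\le k\le 2m+1$. Then $\Phi(\mathbf v)=\mathrm E f(T(\mathbf v))$ satisfies Equation (5).*

*Proof.* For $a\ge1$, let $Y_a$ equal $a$ with probability $1/a$ and $0$ otherwise. Then $\xi_s$ has the law of $1-Y_{1+s}$. For $\lambda>0$, put

$$h(a)=\mathrm E e^{-\lambda Y_a}=1-\lambda\int_0^1e^{-\lambda a\theta}\,d\theta. \tag{6}$$

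Let $\mathcal P$ be the set of Laplace transforms, in the variable $\lambda$, of finite nonnegative measures with compact support. It is closed under sums and products, and contains $h(a)$. Differentiation in $a$ gives

$$(-1)^{k-1}h^{(k)}(a)=\lambda^{k+1}\int_0^1\theta^ke^{-\lambda a\theta}\,d\theta\qquad(k\ge1). \tag{7}$$

A divided difference of order $k$ is an average of the $k$th derivative divided by $k!$. Therefore, for $k\ge1$,

$$(-1)^{k-1}h[a_0,\dots,a_k]\in\lambda^{k+1}\mathcal P,\qquad (-1)^kh'[a_0,\dots,a_k]\in\lambda^{k+2}\mathcal P. \tag{8}$$

For distinct $a_0,\dots,a_m\ge1$, define

$$Q_m=\sum_{i=0}^m h'(a_i)\prod_{j\ne i}\frac{h(a_j)}{a_j-a_i}=(-1)^m\Big(\frac{h'}{h}\Big)[a_0,\dots,a_m]\prod_{j=0}^mh(a_j).$$

In particular, $Q_0=h'(a_0)\in\lambda^2\mathcal P$. We claim that

$$Q_m\in\lambda^{m+2}\mathcal P+\dots+\lambda^{2m+1}\mathcal P\qquad(m\ge1). \tag{9}$$

*The case $m=1$.* Call the two points $a<c$. Let $Z_a$ have density $2y/a^2$ on $[0,a]$, so that $h'(a)=\frac12\lambda^2\,\mathrm E e^{-\lambda Z_a}$. With independent summands, set

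$$G(y)=P(Z_a+Y_c\le y)-P(Z_c+Y_a\le y).$$

Then

$$Q_1=\frac{h'(a)h(c)-h'(c)h(a)}{c-a}=\frac{\lambda^3}{2(c-a)}\int_0^{a+c}e^{-\lambda y}G(y)\,dy.$$

Conditioning on $Y_c$ and $Y_a$ gives

$$a^2c^2G(y)=\begin{cases}(c-a)(a+c-1)y^2,&0\le y\le a,\\ a^2c(c-1)-a(a-1)y^2-a(y-a)^2,&a\le y\le c,\\ (c-a)(a+c-y)^2,&c\le y\le a+c.\end{cases}$$

The middle expression decreases to $a^2(c-a)$ at $y=c$. Thus $G\ge0$ and $Q_1\in\lambda^3\mathcal P$.

*The case $m\ge2$.* Apply the Leibniz rule for divided differences to $h'=(h'/h)\,h$, and multiply by $(-1)^m\prod_{i<m}h(a_i)$. This yields

$$Q_m=(-1)^mh'[a_0,\dots,a_m]\prod_{i<m}h(a_i)+\sum_{j=0}^{m-1}Q_j\,(-1)^{m-j-1}h[a_j,\dots,a_m]\prod_{j<i<m}h(a_i),$$

where $Q_j$ is formed from $a_0,\dots,a_j$. By Equation (8), the first term is in $\lambda^{m+2}\mathcal P$. The term $j=0$ is in $\lambda^{m+3}\mathcal P$, and $m+3\le2m+1$. By induction, each term with $j\ge1$ is a sum of elements of $\lambda^k\mathcal P$ with $m+3\le k\le m+j+2\le2m+1$. This proves Equation (9), so

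$$Q_m=\sum_{k=m+2}^{2m+1}\lambda^k\int e^{-\lambda y}\,\nu_k(dy)$$

for some finite, compactly supported measures $\nu_k\ge0$.

*Passing from exponentials to $f$.* Fix $\mathbf v$ and $J$ as in Equation (5). Let $a_0,\dots,a_m$ be the numbers $1+v_i$, $i\in J$, and set

$$g(y)=\mathrm E f\Big(n-y-\sum_{i\notin J}Y_{1+v_i}\Big).$$

Then $\Phi(\mathbf v)=\mathrm E g(Y_{a_0}+\dots+Y_{a_m})$. The left side of Equation (5) is therefore $L(g)$, where $L$ is a finite linear combination of point evaluations of a function and its derivative, with coefficients not depending on $g$.

On $y\mapsto e^{-\lambda y}$, the functional $L$ takes the value $Q_m$. A compactly supported distribution is determined by its Laplace transform on $(0,\infty)$. Hence

$$L(g)=\sum_{k=m+2}^{2m+1}\int(-1)^kg^{(k)}\,d\nu_k .$$

Every integrand is nonnegative by the assumption on $f$. □

We can now answer the question of Section 1. Let $b\ge\max s_i$, and exclude the trivial case $\sigma^2=b$. Put

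$$d=b-\sigma^2,\qquad r=\Big\lceil\frac{nd^2}{d^2+V}\Big\rceil,\qquad \mu=\frac{nd}{r},\qquad \omega=\sqrt{\frac{n(d^2+V)}{r}-\mu^2},$$

and define

$$\mathbf s^*=(\underbrace{x^*,\dots,x^*}_{r-1},\,y^*,\,\underbrace{b,\dots,b}_{n-r}),\qquad x^*=b-\mu-\frac{\omega}{\sqrt{r-1}},\quad y^*=b-\mu+\omega\sqrt{r-1}. \tag{10}$$

When $r=1$, the value $x^*$ does not occur.

**Theorem 4.** *Assume Equation (1), with $s_i\le b$ for all $i$ and $\sigma^2<b$. The profile in Equation (10) lies in $[0,b]^n$ and has mean $\sigma^2$ and dispersion $V$. If $b=\max s_i$, it also has maximum $b$. With $T^*=T(\mathbf s^*)$,*

$$\mathrm E f(S)\le\mathrm E f(T^*)\qquad\text{for all }f\in\mathcal H^4. \tag{11}$$

*Consequently, for every real $t$,*

$$P(S\ge t)\le B(t):=P_4(T^*;t)\le\frac{3e^4}{32}\,P^\circ(T^*\ge t). \tag{12}$$

*If a log-concave function $U$ on $\mathbb R$ bounds the tails of all such sums with the given $n,\sigma^2,V,b$, then $B\le5.12\,U$.*

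*Proof.* We first identify the vector $\mathbf s^*$ of Lemma 2 for $m=2$. It has no three entries $u_0<u_1\le u_2<b$. So if $r\ge1$ of its entries are below $b$, they consist of $r-1$ copies of a number $b-D$ and one number $b-D'$, with $0<D'\le D$. The constraints are

$$(r-1)D+D'=nd,\qquad (r-1)D^2+D'^2=n(d^2+V).$$

They imply

$$r-1<\frac{nd^2}{d^2+V}\le r.$$

Indeed, the right inequality is Cauchy–Schwarz, and the left reduces to $(r-1)D'(2D-D')+D'^2>0$. This determines $r$, and solving for $D,D'$ gives Equation (10). If some $s_i=b$, Cauchy–Schwarz applied to the other $n-1$ numbers $b-s_j$ gives $r\le n-1$. Thus $b$ is an entry of $\mathbf s^*$.

Convolve $(x-u)_+^4$ with a smooth, compactly supported probability density. The result has nonnegative derivatives of orders $4$ and $5$, so Lemmas 2 and 3 apply. Removing the smoothing gives

$$\mathrm E(T(\mathbf s)-u)_+^4\le\mathrm E(T^*-u)_+^4 .$$

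Integration in $u$ and the first inequality of Equation (2) prove Equation (11). Equation (12) follows from Equation (3).

Finally, $T^*$ is itself one of the sums under consideration. Hence $U\ge P^\circ(T^*\ge\cdot)$, and $3e^4/32<5.12$. □

Since $T^*$ satisfies the assumptions, Equation (11) is an exact maximum for every $f$ and every $n$. If $b\le1$, the summands of $T^*$ lie in $[-1,1]$, so all the optimality statements remain true under the two-sided condition $|X_i|\le1$. The variable $T^*$ is a linear function of two binomial variables and one Bernoulli variable, and has at most $2r(n-r+1)$ atoms.

## 3. Further improvement

More information on the profile can be used in the same way. Theorems 1 and 4 correspond to $m=1$ and $m=2$ below.

**Theorem 5.** *Assume Equation (1), with $s_i\le b$ for all $i$ and $b>0$. Let $m\ge1$, and let $\mathbf s^*$ be the vector of Lemma 2, which depends only on $n$, $b$ and $p_1(\mathbf s),\dots,p_m(\mathbf s)$. Then*

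$$\mathrm E f(S)\le\mathrm E f(T(\mathbf s^*))\qquad\text{for all }f\in\mathcal H^{2m}, \tag{13}$$

*and Equation (3) holds with $T=T(\mathbf s^*)$ and $\alpha=2m$. Moreover, for every $\lambda>0$,*

$$0\le\log\frac{\mathrm E e^{\lambda T(\mathbf s^*)}}{\mathrm E e^{\lambda T(\mathbf s)}}\le nb\,e^{\lambda}\Big(1+\frac{e^{-\lambda}}{b}\Big)^{-m}. \tag{14}$$

Thus, for bounded $b$ and $\lambda$, $O(\log n)$ power sums recover the exponential bound based on the entire profile to within a factor $1+o(1)$.

*Proof.* A smoothed version of $(x-u)_+^{2m}$ has nonnegative derivatives up to order $2m+1$. So Equation (13) follows exactly as Equation (11) did.

For Equation (14), let $\eta=\eta(\lambda)>0$ be the unique solution of

$$\lambda=\frac{\log\eta}{\eta-1}, \tag{15}$$

with $\eta(1)=1$. Then $\eta=e^{\lambda(\eta-1)}>e^{-\lambda}$. The last expression in Equation (6) extends $h$ to an entire function of $a$, and $h(1-\eta)=0$. For $\beta\ge0$, it also shows that

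$$h(1+\beta-z)=h(1+\beta)\big(1-A_\beta(z)\big),$$

where $A_\beta$ is entire, $A_\beta(0)=0$, and all its other Taylor coefficients are positive.

Since $A_\beta(\beta+\eta)=1$, the function $z\mapsto A_\beta((\beta+\eta)z)$ is the generating function of a law on the positive integers. Let $N_1,N_2,\dots$ be independent with this law. For $|z|<\beta+\eta$, expanding the logarithm gives

$$\log h(1+\beta-z)=\log h(1+\beta)-\sum_{k\ge1}\gamma_kz^k, \tag{16}$$

where

$$0<\gamma_k(\beta+\eta)^k=\sum_{j=1}^k\frac1jP(N_1+\dots+N_j=k)\le1. \tag{17}$$

The last inequality holds because the events are disjoint.

Now $\log\mathrm E e^{\lambda T(\mathbf v)}=n\lambda+\sum_i\log h(1+v_i)$. Use Equation (16) with $\beta=b$ and $z=b-v_i$. The terms with $k\le m$ agree for $\mathbf s$ and $\mathbf s^*$, so the logarithm in Equation (14) equals

$$\sum_{k>m}\gamma_k\sum_i\big[(b-s_i)^k-(b-s_i^*)^k\big]\le n\sum_{k>m}\Big(\frac b{b+\eta}\Big)^k=\frac{nb}{\eta}\Big(1+\frac\eta b\Big)^{-m}.$$

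The upper bound follows from $\eta>e^{-\lambda}$, and the lower bound from Equation (13). □

The order $2m$ in Theorem 5 grows with $m$. We next show that such growth is necessary. Call $\alpha>0$ *admissible for $m$* if Equation (13) holds on $\mathcal H^\alpha$ for all $n$ and all sums with $|X_i|\le1$ and $b=\max s_i>0$. Let $\alpha_m$ be the infimum of the admissible orders, so that $\alpha_m\le2m$.

Nothing could be gained by choosing a different dominating sum with the same data. Such a sum would have the same exponential moments as $T(\mathbf s^*)$ for all $\lambda>0$, and therefore the same law.

**Theorem 6.** *We have $3<\alpha_2\le4$ and $\liminf_{m\to\infty}\alpha_m/m\ge4/3$. In particular, $4$ is the smallest possible integer order in Theorem 4.*

*Proof.* For $m=2$, take $\mathbf s=(0,\,0.3,\,0.3,\,0.4)$ and $b=0.4$. Then $\mathbf s^*=(0.1,\,0.1,\,0.4,\,0.4)$. Both sums have third moment $\sum s_i(1-s_i)=0.66$, and the only negative value of either is $-1$. Hence

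$$\mathrm E\,T(\mathbf s)_+^3-\mathrm E\,T(\mathbf s^*)_+^3=\frac1{1.3^2\cdot1.4}-\frac1{1.1^2\cdot1.4^2}=\frac1{2.366}-\frac1{2.3716}>0 .$$

By continuity, the inequality persists for powers slightly above $3$. Since the classes $\mathcal H^\alpha$ are nested, $\alpha_2>3$.

Now let $\alpha$ be admissible for $m$. The vector $\mathbf w=(0,1,\dots,m+1)$, with cap $m+1$, is movable. Therefore

$$\Delta=(-1)^m\big(p_{m+1}(\mathbf w^*)-p_{m+1}(\mathbf w)\big)>0.$$

Scaling the profile and the cap by $\varepsilon$ also scales the extremal profile by $\varepsilon$. For small $\varepsilon>0$, put

$$D_\varepsilon(\lambda)=\mathrm E e^{\lambda T(\varepsilon\mathbf w^*)}-\mathrm E e^{\lambda T(\varepsilon\mathbf w)}.$$

Admissibility and the identity

$$\Gamma(\alpha+1)\lambda^{-\alpha-1}e^{\lambda x}=\int(x-u)_+^\alpha e^{\lambda u}\,du$$

show that $\lambda^{-\alpha-1}D_\varepsilon(\lambda)$ is the integral of $e^{\lambda u}$ against a nonnegative function. By Hölder's inequality, it is log-convex on $(0,\infty)$.

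Use Equation (16) with $\beta=0$, and write the coefficients as $\gamma_k(\lambda)$. We find $\varepsilon^{-m-1}D_\varepsilon(\lambda)\to\Delta\,\gamma_{m+1}(\lambda)$ as $\varepsilon\downarrow0$. Consequently,

$$\log\gamma_{m+1}(\lambda)-(\alpha+1)\log\lambda\quad\text{is convex in }\lambda. \tag{18}$$

For fixed $\lambda$, the law of $N_1$ is aperiodic and has finite mean. By the renewal theorem, $\sum_jP(N_1+\dots+N_j=k)\to1/\mathrm E N_1>0$. Since $1/j\ge1/k$ in Equation (17), it follows that $k^{-1}\log\gamma_k(\lambda)\to-\log\eta(\lambda)$.

Let $\kappa=\liminf\alpha_m/m$. Divide Equation (18) by $m+1$, and let $m\to\infty$ along a subsequence with admissible orders satisfying $\alpha/m\to\kappa$. We conclude that $-\log\eta(\lambda)-\kappa\log\lambda$ is convex.

With $\zeta=\log\eta$, Equation (15) reads $\lambda=\zeta/(e^\zeta-1)=1-\zeta/2+\zeta^2/12+\cdots$. Inverting this series gives

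$$\log\eta(\lambda)=-2(\lambda-1)+\tfrac23(\lambda-1)^2+\cdots .$$

Convexity at $\lambda=1$ now requires $\kappa\ge4/3$. □

## 4. Comparisons

Suppose first that $|X_i|\le1$ and $b=\max s_i$. The bound $B_F(t)$ of Zheng (2018, Theorem 5) is $e^{-\lambda t}$ times an estimate of $\mathrm E e^{\lambda S}$ in terms of $n,\sigma^2,V,b$, at a particular $\lambda$. That estimate applies also to $T^*$. By Equation (4), $B(t)\le B_F(t)$ for every $n$ and every $0<t<n$.

Next let $n\to\infty$ and $t=pn$, with $0<p<1$ fixed. Suppose that $\sigma^2,V,b$ converge to limits, denoted by the same letters, with $0<V<\sigma^2(b-\sigma^2)$. In Equation (10),

$$\frac{n-r}{n}\to q=\frac{V}{d^2+V},\qquad x^*\to x_0=\sigma^2-\frac Vd>0.$$

Write $\varphi_\lambda(s)=\log\mathrm E e^{\lambda\xi_s}$. Equation (4) gives an upper estimate for $B(pn)$, and the Gärtner–Ellis theorem gives a matching lower estimate for $P(T^*\ge pn)$. Hence both $B(pn)$ and the largest possible value of $P(S\ge pn)$ equal $e^{-nI(p)+o(n)}$, where

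$$I(p)=\sup_{\lambda>0}\big\{\lambda p-(1-q)\varphi_\lambda(x_0)-q\varphi_\lambda(b)\big\}. \tag{19}$$

By Equation (7), $\varphi_\lambda$ is strictly concave, and $(1-q)x_0+qb=\sigma^2$. So $I(p)$ is strictly larger than the exponent $\sup_{\lambda>0}\{\lambda p-\varphi_\lambda(\sigma^2)\}$ of $T(\sigma^2,\dots,\sigma^2)$. In this regime, $B$ is therefore exponentially smaller than *every* valid bound that uses only $n$, $\sigma^2$ and $b$, including those of Hoeffding and Bentkus. At a fixed $n$, Bentkus' second-order bound can be the smaller one, for instance when $V=0$, so in practice one should take the minimum of the two.

Table 1 uses Zheng's example $s_i=i/n$, for which $\sigma^2\to1/2$, $V\to1/12$ and $b=1$. For $m=2$, the limiting worst profile has three quarters of its entries at $1/3$ and one quarter at $1$. For $m=3$, a vector that is not movable has at most one entry strictly between its extremes. Matching three moments then gives equal masses at $1/2\pm1/\sqrt{12}$ in the limit.

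**Table 1.** Limits of $-n^{-1}\log(\text{bound})$ at $t=pn$ for $s_i=i/n$. Larger values are better.

| Bound | $p=0.5$ | $p=0.8$ | $p\uparrow1$ |
|---|---|---|---|
| Bennett (1962) | 0.193 | 0.442 | 0.648 |
| Zheng (2018), $B_F$ | 0.211 | 0.539 | 0.886 |
| Hoeffding (1963), Bentkus (2004) | 0.231 | 0.614 | 1.099 |
| Theorem 4 | 0.244 | 0.667 | 1.213 |
| Theorem 5, $m=3$ | 0.247 | 0.690 | 1.282 |

## 5. Conclusion and future work

For independent centered summands with a common upper bound, a cap on the variances and $m$ of their power sums determine one sum that is worst for all of $\mathcal H^{2m}$. For $m=2$ this sum is explicit, and it gives the exact gain in these moments that the dispersion of the variances provides.

Zheng (2018) also asked for a dispersion-dependent bound under Bernstein's condition, and Lemma 2 supplies one. Replace $X_i\le1$ by $\mathrm E|X_i|^k\le\frac12k!\,\epsilon^{k-2}s_i$ for all $k\ge2$. For $0<\lambda<1/\epsilon$, we then have $\mathrm E e^{\lambda X_i}\le1+cs_i$, with $c=\lambda^2/(2(1-\lambda\epsilon))$. For $\Phi(\mathbf v)=\prod(1+cv_i)$, the left side of Equation (5) equals $c^{m+1}\prod_{i\notin J}(1+cv_i)\ge0$. Thus, with the notation of Equation (10),

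$$P(S\ge t)\le e^{-\lambda t}(1+cx^*)^{r-1}(1+cy^*)(1+cb)^{n-r}.$$

The product here is the exact maximum of $\prod(1+cs_i)$ for the given data. Without the cap $b$, this maximum was found in (Rodin 2017).

Two questions remain open. One is the exact value of $\alpha_2\in(3,4]$. The other is the growth of $\alpha_m$, which we have placed between $(4/3-o(1))m$ and $2m$.

## References

Bennett, G. 1962. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association* 57 (297):33–45.

Bentkus, V. 2004. On Hoeffding's inequalities. *Annals of Probability* 32 (2):1650–73.

Brady, Z. 2011. Inequalities and higher order convexity. arXiv:1108.5249.

Cartwright, D. I., and M. J. Field. 1978. A refinement of the arithmetic mean-geometric mean inequality. *Proceedings of the American Mathematical Society* 71:36–38.

Cîrtoaje, V. 2007. The equal variable method. *Journal of Inequalities in Pure and Applied Mathematics* 8 (1):Article 15.

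Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (301):13–30.

Jebara, T. 2018. A refinement of Bennett's inequality with applications to portfolio optimization. arXiv:1804.05454.

Kuchibhotla, A. K., and Q. Zheng. 2021. Near-optimal confidence sequences for bounded random variables. *Proceedings of the 38th International Conference on Machine Learning*. arXiv:2006.05022.

Light, B. 2023. Improving Hoeffding's inequality using higher moments information. *Statistics and Probability Letters* 201:109882.

Pinelis, I. 1998. Optimal tail comparison based on comparison of moments. In *High Dimensional Probability*, Progress in Probability 43, 297–314. Basel: Birkhäuser.

Pinelis, I. 2014. On the Bennett–Hoeffding inequality. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 50 (1):15–27.

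Rodin, B. 2017. Variance and the inequality of arithmetic and geometric means. *Rocky Mountain Journal of Mathematics* 47 (2):637–48.

Zheng, S. 2018. An improved Bennett's inequality. *Communications in Statistics—Theory and Methods* 47 (17):4152–59.
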